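# Spectral Embedding of Nested Cliques and the Price of Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Charikar, Krishnaswamy and Sinop rate a $k$-partition of a graph by how strongly the graph spectrally dominates a union of normalized cliques on the clusters. Such partitions imitate the bottom eigenspaces of the Laplacian, which are nested. We ask whether the partitions can be nested too. For $k$-center, $k$-median and $k$-means, using one dendrogram for all $k$ costs only a constant factor. We show that here the worst-case price is $\Theta(k)$ at level $k$, and $\Theta(\sqrt n)$ on $n$ vertices. Spare clusters reduce it at an exact rate: a single hierarchy is within $O(1+k/(s+1))$ of the best $k$-partition at level $k+s$, for all $k$ and $s$, and this is tight.

We then embed all levels together. Every graph spectrally dominates a nested union of cliques whose spectrum matches its own, up to a factor $O(\log n)$ in value and a constant factor in index. The logarithm is optimal.

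## 1 Introduction

The right number of clusters is rarely known in advance, so one often wants a dendrogram that can be cut at any level. For the classical objectives this is nearly free, since some dendrogram is within a constant factor of optimal at every level. For spectral relaxations it is entirely free, since the optimal $k$-dimensional subspaces are nested. In this paper we ask what it costs for the objective of Awasthi, Charikar, Krishnaswamy and Sinop [3], which lies between the two.

Formally, let $G$ be a connected weighted graph on $n$ vertices with Laplacian $L$. For a partition $\Gamma$, let $K_\Gamma$ be the Laplacian of the union of normalized cliques on its clusters. The objective of [3] is
$$\lambda(\Gamma)=\max\{\lambda : L\succeq\lambda K_\Gamma\},\qquad \mathsf{OPT}_k=\max_{|\Gamma|=k}\lambda(\Gamma).$$
A *hierarchy* is a sequence $\Gamma_1,\dots,\Gamma_n$ in which $\Gamma_m$ has $m$ clusters and is refined by $\Gamma_{m+1}$.

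Our first result (Section 4) is that every graph has a hierarchy with
$$\lambda(\Gamma_m)\ \ge\ \Omega(1)\cdot\max\Big\{\frac{m-k+1}{m},\ \frac1{\sqrt n}\Big\}\cdot\mathsf{OPT}_k\qquad\text{for all }k\le m.$$
Thus the loss is $O(\min\{k,\sqrt n\})$ with exactly $k$ clusters, and $O(1/\varepsilon)$ with $(1+\varepsilon)k$ clusters. Unweighted graphs attain these bounds (Section 4.1). The upper bound holds more generally for spectral-norm clustering of any point set. The factor $O(k)$ can be achieved at all levels in polynomial time (Section 4.2). So the approximation guarantee of [3] extends to hierarchies, where it is best possible.

This result lets each level use all of the edges of $G$. A more demanding question is whether the levels can share the edges, so that $G$ dominates a *nested union of cliques* $H=\sum_m h_mK_{\Gamma_m}$ with $h_m\ge0$. Our second result (Section 7) is that every graph dominates such an $H$ with nearly the same spectrum:
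$$H\preceq L,\qquad \lambda_{Ck+1}(H)\ \ge\ \frac{\lambda_{k+1}(L)}{C\log n}\quad\text{whenever } Ck<n .$$
Here $C$ is an absolute constant. The benchmark is now the eigenvalue $\lambda_{k+1}(L)\ge\mathsf{OPT}_k$. One might expect to lose one logarithm in passing from eigenvalues to partitions, and another in sharing the edges among $\log n$ scales. We show that the two losses together cost a single logarithm, and that the path requires it.

Both main results are existence theorems, and we have not optimized their constants.

### 1.1 Related Work

Awasthi et al. [3] give an $O(k)$-approximation for one value of $k$. They also show that their semidefinite relaxation can be rounded with constant loss to a *distribution* over $k$-partitions, and they ask what is possible with one partition into $O(k)$ clusters. Our Theorem 5.1, which we need as a tool, settles the existential form of that question with a constant. Clustering in spectral norm is also studied in [14, 22].

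Higher-order Cheeger inequalities [16, 17] relate eigenvalues to sparse sets, one scale at a time. Closer to us, Kwok et al. [15] approximate a single nonnegative function of low energy by a function with $O(k)$ steps, with error controlled by $\lambda_k$. Their steps depend on the function and on $k$, whereas our hierarchy serves all functions and all $k$.

Our second result is a spectral relative of the $O(\log n)$ tree approximations of metrics [9] and cuts [21]. Those use a distribution over trees. Ours uses one tree, and approximates the spectrum. It can also be read as a statement about Haar bases built on trees, as used in [11].

### 1.2 Hierarchical clustering and k-means

Constant-factor hierarchies are due to Dasgupta and Long [7] for $k$-center and to Plaxton [20] for $k$-median. Lin et al. [18] give a general method that covers $k$-means, and Arutyunova and Röglin [2] determine the exact price for $k$-center. Following [18], we choose solutions of geometrically growing cost and merge the clusters of each into the next.

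The merging step is where the spectral norm differs. A fine cluster may be spread over many coarse clusters in orthogonal directions, and moving it whole concentrates that error in one direction. We control this with the theorem of Marcus, Spielman and Srivastava [19], whose use for spectrally thin trees appears in [12]. We also carry a $k$-center bound and a $k$-means bound from level to level, which keeps the loss from compounding.

## 2 Preliminaries

### 2.1 Linear Algebra

For a matrix $E$, we write $\|E\|$ for the spectral norm, $\|E\|_F$ for the Frobenius norm, and $\|E\|_\infty$ for the largest Euclidean length of a column. For $W\succeq0$, let $\|E\|_W=\|W^{1/2}E\|_F$. Then $\|E\|_\infty\le\|E\|$ and $\|E\|_W^2\le\operatorname{Tr}(W)\|E\|^2$. We write $A\bullet B=\operatorname{Tr}(AB)$, and $A\oplus B$ for a block diagonal matrix. Eigenvalues are listed in increasing order.

The following theorem is due to [19] in rank one, and to Cohen [6] and Brändén [4] in general.

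**Theorem 2.1.** *Let $R_1,\dots,R_N$ be independent, finitely supported, random PSD matrices with $\sum_i\mathbb ER_i\preceq\mu I$ and $\mathbb E\operatorname{Tr}R_i\le\varepsilon$ for all $i$. Then some outcome satisfies $\sum_iR_i\preceq(\sqrt\mu+\sqrt\varepsilon)^2I$.*

The usual statement assumes $\sum_i\mathbb ER_i=I$. Ours follows by scaling and padding with deterministic matrices. We also need the following consequence, proved in Appendix A. See [10] for rank one and [5] for a version that depends on the dimension.

**Lemma 2.2.** *Let $B_i\succeq0$, and suppose $B=\sum_iB_i$ satisfies $B\preceq I$ and $\operatorname{Tr}B\le\tau$, where $\tau\ge1$. Then there are weights $z_i\ge0$, only $O(\tau)$ of them nonzero, with $\|\sum_iz_iB_i-B\|\le1/2$.*

### 2.2 Graphs

Graphs are connected, have $n\ge2$ vertices, and have edge weights $w_{uv}\ge0$. The Laplacian is given by $f^TLf=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2$.

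### 2.3 Partitions

For a set $S$ with indicator $\mathbf e_S$, let $J_S=\mathbf e_S\mathbf e_S^T/|S|$ and $K_S=\operatorname{Diag}(\mathbf e_S)-J_S$. Then $K_\Gamma=\sum_{S\in\Gamma}K_S$ is the orthogonal projection that subtracts cluster means. Refining $\Gamma$ decreases $K_\Gamma$ in the PSD order.

For a matrix $Y$ with one column per vertex, define
$$\operatorname{cost}(\Gamma)=\|YK_\Gamma\|^2,\qquad \operatorname{cost}_k=\min_{|\Gamma|=k}\operatorname{cost}(\Gamma).$$
For the resistive embedding $Y=L^{\dagger/2}$, conjugating $L\succeq\lambda K_\Gamma$ by $Y$ gives $\operatorname{cost}(\Gamma)=1/\lambda(\Gamma)$, as in [3, Lemma 3.1].

A matrix $Z$ is *$\Gamma$-constant* if its columns agree within each cluster of $\Gamma$. We call those columns *centers*. Then $ZK_\Gamma=0$, so $\operatorname{cost}(\Gamma)\le\|Y-Z\|^2$.

Any chain of partitions extends to a hierarchy, whose level $m$ refines every member of the chain with at most $m$ clusters. It therefore suffices to construct chains with upper bounds on the numbers of clusters.

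## 3 Nesting Two Partitions

Suppose we are committed to a partition $\Lambda$, whose clusters we call *atoms*, and want to imitate a $k$-partition $\Pi$ by merging atoms. Each atom will choose a cluster of $\Pi$. A light atom moves to the center of that cluster, while a much heavier atom stays in place and draws the cluster to itself. Spare clusters are spent on the most expensive atoms.

**Lemma 3.1.** *Let $Z$ be $\Lambda$-constant, let $Z^*$ be $\Pi$-constant with $|\Pi|=k$, and put $D=Z-Z^*$. Let $U$ project onto the span of the centers of $Z^*$, and $U'$ onto the span of those whose clusters have more than $\sqrt n$ elements. Fix $W\succeq0$.*

*There are coarsenings $\Lambda_m$ of $\Lambda$, for $m\ge k$, with $|\Lambda_m|\le m$ and $\Lambda_{m+1}$ refining $\Lambda_m$, and there are $\Lambda_m$-constant matrices $Z_m$, such that*
$$\|Z_m-Z\|_\infty\le2\|D\|_\infty,\qquad \|Z_m-Z\|_W^2\le8\|D\|_W^2,$$
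$$\|Z_m-Z\|^2\le128\Big(\|D\|^2+\min\Big\{\frac{\|UD\|_F^2}{m-k+1},\ 32\sqrt n\,\|D\|_\infty^2+\|U'D\|_F^2\Big\}\Big).$$

*Proof.* If $D=0$, merge atoms with equal centers. So assume $D\ne0$.

Let atom $i$ have size $n_i$ and center $z_i$. Let cluster $j$ of $\Pi$ have size $N_j$ and center $c_j$, and let $n_{ij}$ be the size of their intersection. Define
$$d_{ij}=z_i-c_j,\qquad p_{ij}=n_{ij}/n_i,\qquad h_{ij}=\min\{n_i,32N_j\},\qquad u_{ij}=\sqrt{h_{ij}}\,d_{ij}.$$
Note that $DD^T=\sum_{i,j}n_{ij}d_{ij}d_{ij}^T$ and $p_{ij}h_{ij}\le n_{ij}$. Put
$$g_i=\sum_jp_{ij}\|u_{ij}\|^2,\qquad g_i'=\sum_jp_{ij}\|u_{ij}\|_W^2,\qquad b_i=\max\{g_i,\|D\|^2\}.$$

*The assignment.* Let atom $i$ draw $j$ from the distribution $p_{ij}$, conditioned on $\|u_{ij}\|^2\le4g_i$ and $\|u_{ij}\|_W^2\le4g_i'$. By Markov's inequality, conditioning at most doubles each probability. Associate with this draw the matrix
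$$R_i=\frac1{32}\Big(\frac{u_{ij}u_{ij}^T}{b_i}\ \oplus\ \frac{h_{ij}}{N_j}\,\mathbf e_j\mathbf e_j^T\Big).$$
Then $\sum_i\mathbb ER_i\preceq I/16$ and $\operatorname{Tr}R_i\le9/8$. Since $(1/4+\sqrt{9/8})^2<2$, Theorem 2.1 gives choices $\sigma(i)$ for which, writing $u_i=u_{i\sigma(i)}$,
$$\sum_i\frac{u_iu_i^T}{b_i}\preceq64I,\qquad \sum_{i:\sigma(i)=j}h_{ij}<64N_j\quad\text{for all }j.\tag{1}$$

Say that $i$ *captures* $j=\sigma(i)$ if $n_i>32N_j$, and *joins* it otherwise. By (1), each $j$ has at most one captor. If it has a captor $i^*$, the atoms joining it have total size less than $32N_j=h_{i^*j}$.

*The partitions.* Order the atoms by decreasing $g_i$. At level $m$, the first $m-k$ atoms are idle: each remains a cluster and keeps its center. The others are active and are grouped by $\sigma$. Group $j$ has center $z_{i^*}$ if it has an active captor $i^*$, and $c_j$ otherwise. This defines nested partitions $\Lambda_m$ and matrices $Z_m$.

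Only active joining atoms move. Write $Z_m-Z=E_1+E_2$, where on such an atom $i$, with $\sigma(i)=j$, the columns of $E_1$ equal $-d_{ij}$. The columns of $E_2$ there equal $d_{i^*j}$ if $j$ has an active captor $i^*$, and vanish otherwise. This gives the bound on $\|Z_m-Z\|_\infty$. By the bound on the total size of the joining atoms,
$$(Z_m-Z)(Z_m-Z)^T\preceq2E_1E_1^T+2E_2E_2^T\preceq2\sum_{i\text{ active}}u_iu_i^T.$$
Hence $\|Z_m-Z\|_W^2\le8\sum_ig_i'\le8\|D\|_W^2$. By (1), also $\|Z_m-Z\|^2\le128\max_{i\text{ active}}b_i$.

*Bounding $g_i$.* Let $D_i$ consist of the columns of $D$ in atom $i$. All columns of $(I-U)D_i$ equal $(I-U)z_i$, so its Frobenius norm equals its spectral norm. Therefore
$$g_i\le\|D_i\|_F^2\le\|UD_i\|_F^2+\|D\|^2.$$
If $i$ is active, at least $m-k+1$ atoms have a value of $g$ at least $g_i$. Summing over them gives $g_i\le\|D\|^2+\|UD\|_F^2/(m-k+1)$.

For the other bound, clusters with $N_j\le\sqrt n$ contribute at most $32\sqrt n\|D\|_\infty^2$ to $g_i$. The remaining clusters contribute at most $\|U'D\|_F^2+\|D\|^2$, by the same equal-columns argument applied to the columns of $D_i$ that lie in them. □

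With $2k$ clusters, the lemma yields a statement that does not refer to any points.

**Corollary 3.2.** *For any partitions $\Lambda$ and $\Pi$, some coarsening $\Lambda'$ of $\Lambda$ has $|\Lambda'|\le2|\Pi|$ and $K_{\Lambda'}\preceq33^2(K_\Lambda+K_\Pi)$.*

*Proof.* For $\eta>0$, take $Y=(K_\Lambda+K_\Pi+\eta I)^{-1/2}$, $Z=Y(I-K_\Lambda)$ and $Z^*=Y(I-K_\Pi)$. Then $\|Y-Z\|\le1$, $\|D\|\le2$ and $\|UD\|_F^2\le4k$. Lemma 3.1 with $m=2k$ gives $\|Y-Z_m\|\le33$, so $K_{\Lambda_m}\preceq33^2(K_\Lambda+K_\Pi+\eta I)$. There are finitely many partitions, so one of them works for arbitrarily small $\eta$. □

## 4 The Price of Hierarchy and a Matching Lower Bound

In this section we prove our first main result. Its graph form is the case $Y=L^{\dagger/2}$.

**Theorem 4.1.** *Every matrix $Y$ with $n$ columns has a hierarchy such that, for all $k\le m\le n$,*
$$\operatorname{cost}(\Gamma_m)\le O(1)\cdot\min\Big\{\frac m{m-k+1},\ \sqrt n\Big\}\cdot\operatorname{cost}_k .$$

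*Proof.* Start with the partition into classes of equal columns, and with $Z=Y$. If there are $n_0$ classes, this handles all $m\ge n_0$ at cost zero. From now on $k\le m<n_0$, so $\operatorname{cost}_k>0$.

*Choosing the levels.* Let $\beta=2\cdot200^2$, and let $a_k$ be $\operatorname{cost}_k$ rounded up to a power of $\beta$. Put $q(m)=m+1+m/\sqrt n$ and $\varphi(k,m)=m/(q(m)-k)$. Then $\varphi$ is nonincreasing in $m$, and
$$\frac12\le\frac12\min\Big\{\frac m{m-k+1},\sqrt n\Big\}\le\varphi(k,m)\le\min\Big\{\frac m{m-k+1},\sqrt n\Big\}.$$
Let $\kappa(m)$ be the least $k\le m$ minimizing $\varphi(k,m)a_k$. Let $\tau(m)$ be that minimum, rounded up to a power of $\beta$. The function $\tau$ is nonincreasing, and it suffices to achieve cost $O(\tau(m))$ at level $m$.

The function $\kappa$ is nondecreasing. Indeed, suppose $m'<m$ and $k'=\kappa(m')>k=\kappa(m)$. Then
$$\frac{a_{k'}}{a_k}<\frac{q(m')-k'}{q(m')-k}\le\frac{q(m)-k'}{q(m)-k},$$
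so $k'$ beats $k$ at $m$, a contradiction. Also, $k<\kappa(m)$ implies $a_k>a_{\kappa(m)}$, because $\varphi$ increases with $k$.

Let $\mathcal M$ contain the least $m$ attaining each value of $\tau$. It is enough to treat these levels. Split $\mathcal M$ into phases $\mathcal M_1,\mathcal M_2,\dots$ according to the values $k_1>k_2>\cdots$ of $\kappa$, and put $\alpha_t=a_{k_t}$. By the preceding observations,
$$\alpha_t\ge\beta\alpha_{t-1},\qquad \tau(m)\ge\beta\tau(m')\quad\text{for }m\in\mathcal M_t,\ m'\in\mathcal M_{t-1}.\tag{2}$$

*Anticipating later phases.* Let $\Pi_t$ be an optimal $k_t$-partition and $Z_t^*=Y(I-K_{\Pi_t})$. Let $U_t,U_t'$ be the associated projections from Lemma 3.1, which have ranks at most $k_t$ and $\sqrt n$. Define
$$W_t=\sum_{t'\ge t}2^{t-t'}\Big(\frac{U_{t'}}{k_{t'}}+\frac{U'_{t'}}{\sqrt n}\Big).$$
Then $\operatorname{Tr}W_t\le4$ and $W_t\preceq2W_{t-1}$.

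*The construction.* In phase $t$, apply Lemma 3.1 once, with $\Pi_t,Z_t^*,W_t$ and the coarsest partition kept so far, together with its center matrix $Z$. Keep $\Lambda_m$ and $Z_m$ for $m\in\mathcal M_t$. We claim that for these $m$,
$$\|Y-Z_m\|_\infty\le200\sqrt{\alpha_t},\qquad\|Y-Z_m\|_{W_t}\le200\sqrt{\alpha_t},\qquad\|Y-Z_m\|\le200\sqrt{\tau(m)}.\tag{3}$$

By (2) and induction, or trivially when $t=1$, the incoming matrix satisfies
$$\|Y-Z\|_\infty\le\sqrt{\alpha_t},\qquad\|Y-Z\|_{W_t}\le\sqrt{\alpha_t},\qquad\|Y-Z\|\le\sqrt{\tau(m)}.$$
We have $\|Y-Z_t^*\|^2\le\alpha_t\le2\tau(m)$. So $D=Z-Z_t^*$ satisfies $\|D\|_\infty^2\le4\alpha_t$, $\|D\|_{W_t}^2\le9\alpha_t$ and $\|D\|^2\le6\tau(m)$. The first two inequalities of (3) now follow from the lemma.

The definition of $W_t$ gives $\|U_tD\|_F^2\le9k_t\alpha_t$ and $\|U_t'D\|_F^2\le9\sqrt n\,\alpha_t$. Hence
$$\|Z_m-Z\|^2\le128\Big(6\tau(m)+137\alpha_t\min\Big\{\frac m{m-k_t+1},\sqrt n\Big\}\Big)\le128\cdot280\,\tau(m)<190^2\tau(m).$$
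This proves the third inequality of (3), and with it the theorem. □

### 4.1 Lower Bound

The obstruction is a clique that must stay whole at one level and be dispersed at a coarser one.

**Theorem 4.2.** *Let $\ell\ge2$ and $s\ge0$ be integers, and put $p=2s+1$. There is an unweighted graph on $p\ell(\ell+1)$ vertices in which every hierarchy satisfies*
$$\lambda(\Gamma_{k+s})\le\frac4\ell\,\mathsf{OPT}_k\qquad\text{for }k=p\ell\text{ or for }k=p\ell+p.$$

*Proof.* A *gadget* consists of $\ell+1$ cliques of size $\ell$: one hub and $\ell$ leaves. The $i$th hub vertex is joined to the $i$th leaf by one edge. Take $p$ gadgets in a row, with one edge between consecutive hubs.

The partition into cliques gives $\mathsf{OPT}_{p\ell+p}\ge\ell$. Alternatively, group each leaf with its hub vertex. Each such cluster contains a spanning star, whose spectral gap is $1$, so $\mathsf{OPT}_{p\ell}\ge1$.

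Any two of the cliques are separated by a set $S$ with $\mathbf e_S^TL\mathbf e_S\le2$, namely a leaf or a whole gadget. If a cluster of $\Gamma=\Gamma_{p\ell+p+s}$ meets two cliques, the corresponding $S$ has $\mathbf e_S^TK_\Gamma\mathbf e_S\ge1/2$. Then $\lambda(\Gamma)\le4$ and we are done.

Otherwise $\Gamma$ splits at most $s$ cliques, so at least $p\ell+s+1$ cliques are clusters of $\Gamma$. Two of them lie in one cluster of $\Gamma'=\Gamma_{p\ell+s}$. A set $S$ separating them has $\mathbf e_S^TK_{\Gamma'}\mathbf e_S\ge\ell/2$, so $\lambda(\Gamma')\le4/\ell$. □

For both values of $k$ we have $(k+s)/(s+1)=\Theta(\ell)$. Thus the factor $m/(m-k+1)$ in Theorem 4.1 is tight for every number $s=m-k$ of spare clusters. When $s=0$, the loss is both $\Omega(k)$ and $\Omega(\sqrt n)$.

### 4.2 An Efficient O(k)-Approximation at Every Level

The optimal dependence on $k$ can be reached without Theorem 2.1.

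**Theorem 4.3.** *Given a graph, one can compute in polynomial time a hierarchy with $\lambda(\Gamma_k)\ge\mathsf{OPT}_k/O(k)$ for all $k$.*

The proof is in Appendix B.

## 5 From a Distribution of Partitionings to a Single One

We now prepare for our second main result. Duality will give us distributions over partitions, and the next theorem replaces each by one partition.

**Theorem 5.1.** *Let $\Gamma$ be a random partition with at most $k$ clusters, and let $M=\mathbb EK_\Gamma$. Then some partition $\Pi$ with $O(k)$ clusters satisfies $K_\Pi\preceq48M$.*

*Proof.* Let $p_S=\Pr[S\in\Gamma]$. Then $M=\sum_Sp_SK_S$, and $I-M=\sum_Sp_SJ_S$ is PSD with trace at most $k$. So the projection $Q$ onto the eigenvalues of $M$ below $1/2$ has rank at most $2k$. Fix $\eta>0$ and let $Y=(M+\eta I)^{-1/2}Q$, with columns $y_v$. Note that $YMY^T\preceq Q$.

*Choosing centers.* The matrices $p_S(J_S\oplus YK_SY^T)$ have sum at most $I$ and total trace at most $3k$. Lemma 2.2 gives a family $\mathcal S$ of $O(k)$ sets and weights $z_S>0$ with
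$$M+\sum_{S\in\mathcal S}z_SJ_S\succeq\tfrac12I,\qquad\sum_{S\in\mathcal S}z_SYK_SY^T\preceq\tfrac32I.\tag{4}$$
The family is nonempty because $M$ is singular. Let $c_S$ be the mean of $y_v$ over $S$.

*A fractional assignment.* Fix $W\succeq0$ of trace one, and let $g_v=\min_{S\in\mathcal S}\|y_v-c_S\|_W$. The matrix $M$ is a graph Laplacian and $|g_u-g_v|\le\|y_u-y_v\|_W$. Hence $g^TMg\le W\bullet YMY^T\le1$. For $S\in\mathcal S$ we also have
$$g^TJ_Sg\le\sum_{v\in S}g_v^2\le W\bullet YK_SY^T.$$
By (4), $\|g\|^2\le5$. This holds for every $W$, so the minimax theorem gives probability vectors $(x_{vS})_{S\in\mathcal S}$ with
$$\sum_v\sum_Sx_{vS}(y_v-c_S)(y_v-c_S)^T\preceq5I.$$

*Rounding.* This matrix has rank at most $2k$, and so trace at most $10k$. At most $k$ vertices therefore have $\sum_Sx_{vS}\|y_v-c_S\|^2>10$. Make them singletons, and assign the others to centers by Theorem 2.1. The resulting partition $\Pi$ has $O(k)$ clusters and $\|YK_\Pi\|^2\le(\sqrt5+\sqrt{10})^2<30$. For every $f$,
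$$\|K_\Pi f\|\le\|K_\Pi Qf\|+\|(I-Q)f\|\le(\sqrt{30}+\sqrt2)\,\|(M+\eta I)^{1/2}f\|.$$
Thus $K_\Pi\preceq48(M+\eta I)$. Let $\eta\to0$ as in Corollary 3.2. □

**Remark 5.2.** Together with [3, Theorem 5.1], this shows that the $\Omega(k)$ integrality gap of the relaxation in [3] becomes $O(1)$ when $O(k)$ clusters are allowed.

## 6 Connection with k-Means

Next we bound the $k$-means cost of an arbitrary embedding by its energy, at many scales together. For points $F_v$ in Euclidean space, put $d_{uv}=\|F_u-F_v\|$. Let $\operatorname{km}_k(F)=\min_{|\Gamma|\le k}\|FK_\Gamma\|_F^2$ be the optimal $k$-means cost.

**Theorem 6.1.** *Let $k_1<\dots<k_T<n$ be powers of two, let $\mu_t=\lambda_{k_t+1}(L)$, and suppose $\mu_{t+1}\ge16\mu_t$. Then for every $F$,*
$$\sum_t\mu_t\operatorname{km}_{224k_t}(F)\le O(\log n)\sum_{\{u,v\}}w_{uv}d_{uv}^2.$$

We use radii in the style of Mettu and Plaxton [23], and test $L$ against Gaussian kernels whose bandwidth follows the local volume growth. As in [9, 13], the growth terms telescope over the scales.

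*Proof.* Let $N_v(R)=|\{u:d_{uv}\le R\}|$. For $f>0$, define
$$r_v=\min\{R\ge0:R^2N_v(R)\ge f\}.$$
Then $|r_u-r_v|\le d_{uv}$. Multiplying $f$ by $c\ge1$ multiplies $r_v$ by a number in $[1,\sqrt c]$. So $\sum_vr_v^2/f$ is continuous and nonincreasing in $f$. It equals the number of distinct points for small $f$, and equals $1$ for large $f$.

Discard every $t$ for which there are at most $56k_t$ distinct points, since its term is zero. Call the last remaining index $T$. For each remaining $t$, choose $f_t$ so that its radii satisfy
$$\sum_vr_{t,v}^2=56k_tf_t.\tag{5}$$
Then $f_t$ and $r_{t,v}$ are nonincreasing in $t$. We omit $t$ when it is fixed.

**Claim 6.2.** $\operatorname{km}_{224k}(F)\le16\sum_vr_v^2$.

*Proof.* Scan the points by increasing radius, and make $v$ a center unless there is already a center within $4r_v$. The cost is at most $16\sum_vr_v^2$.

The closed balls of radius $r_v$ about the centers are disjoint. Every $u$ in the ball about a center $v$ has $r_u\ge r_v/2$, since otherwise an earlier center would lie within $3r_v$ of $v$. So each ball contributes at least $f/4$ to $\sum_ur_u^2$. By (5), there are at most $224k$ centers. □

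To count each distance scale only once, set $r_{T+1,v}=0$ and
$$\rho_{t,v}=\max\{0,\ r_{t,v}-2r_{t+1,v}\}.$$
Then $\rho_v\le r_v$ and $|\rho_u-\rho_v|\le3d_{uv}$. Also $\sqrt{\mu_t}\,r_{t,v}\le\sqrt{\mu_t}\,\rho_{t,v}+\frac12\sqrt{\mu_{t+1}}\,r_{t+1,v}$, where the last term is zero for $t=T$. The triangle inequality in $\ell_2$ gives
$$\sum_{t,v}\mu_tr_{t,v}^2\le4\sum_{t,v}\mu_t\rho_{t,v}^2.\tag{6}$$
Define the inverse squared bandwidth
$$s_v=\int_{r_v}^\infty\log\frac{R^2N_v(R)}f\ \frac{dR}{R^3}\ >0.$$

**Claim 6.3.** *The following hold.*

*(a) $N_v(R)\le(f/R^2)\exp(2s_vR^2)$ for $R\ge r_v$.*

*(b) $r_ur_v\log^2(s_u/s_v)\le9d_{uv}^2$.*

*(c) $\sum_t\rho_{t,v}^2s_{t,v}=O(\log n)$ for every $v$.*

*Proof.* The logarithm in the integrand is nonnegative and increasing. Integrating from $R$ onward gives (a).

For (b), let $d=d_{uv}$. We have $N_u(R)\le N_v(R+d)$ and $r_u+d\ge r_v$. Substituting $R+d$ for $R$ gives $s_u\le(1+d/r_u)^3s_v$. Put $r=\min\{r_u,r_v\}$ and $x=d/r$. By symmetry, $|\log(s_u/s_v)|\le3\log(1+x)$. Now use $r_ur_v\le r^2(1+x)$ and $(1+x)\log^2(1+x)\le x^2$.

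For (c), the inequality $f>(r_v/2)^2N_v(r_v/2)$ gives
$$r_v^2s_v\le\int_1^\infty\Big(\log(4x^2)+\log\frac{N_v(xr_v)}{N_v(r_v/2)}\Big)\frac{dx}{x^3}.$$
Among the $t$ with $\rho_{t,v}>0$, successive radii differ by a factor of more than two. For these $t$, the intervals $(r_{t,v}/2,\ xr_{t,v}]$ cover each number at most $2+\log_2x$ times. Since $1\le N_v\le n$, the second logarithms sum to at most $(2+\log_2x)\log n$. The first ones sum to at most $T\log(4x^2)$, and $T=O(\log n)$. Integrating proves (c). □

Let $\chi(\omega)=\sqrt2\sin(\pi\omega)$ on $[0,1]$ and $\chi=0$ elsewhere. Thus $\|\chi\|_2=1$ and $\|\chi'\|_2=\pi$. For each $t$, define
$$\mathcal K_{uv}=\int_{\mathbb R}\chi(\omega-\log s_u)\,\chi(\omega-\log s_v)\exp(-4e^\omega d_{uv}^2)\,d\omega,\qquad(B_t)_{uv}=\rho_u\rho_v\mathcal K_{uv}.$$
Gaussian kernels are PSD, so $\mathcal K$ and $B_t$ are PSD. Also $\mathcal K_{vv}=1$.

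On the support of the integrand, $\max\{s_u,s_v\}\le e^\omega\le e\min\{s_u,s_v\}$. Two translates of $\chi$ at distance $\Delta$ have inner product between $1-\pi^2\Delta^2/2$ and $1$. Hence
$$0\le\mathcal K_{uv}\le\exp(-4s_vd_{uv}^2),\qquad1-\mathcal K_{uv}\le\frac{\pi^2}2\log^2\frac{s_u}{s_v}+4e\min\{s_u,s_v\}\,d_{uv}^2.\tag{7}$$

**Claim 6.4.** $\|B_t\|\le7f_t$.

*Proof.* The matrix is symmetric and nonnegative, so it suffices to bound the sum of row $v$. At most $f/r_v^2$ points have $d_{uv}<r_v$, and each contributes at most $2r_v^2$.

For $R=2^{i/2}r_v$ with $i\ge0$, consider the points with $R\le d_{uv}<\sqrt2R$. By Claim 6.3(a), there are at most $\frac f{2R^2}\exp(4s_vR^2)$ of them. By (7), each contributes at most $(1+\sqrt2)r_vR\exp(-4s_vR^2)$. The row sum is therefore at most
$$2f+\frac{1+\sqrt2}2\,f\sum_{i\ge0}2^{-i/2}<7f.\qquad\square$$

We finish by estimating $\sum_tL\bullet B_t$ from both sides. Let $Q_t$ project onto the bottom $k_t$ eigenvectors of $L$. Then $L\succeq\mu_t(I-Q_t)$, so $L\bullet B_t\ge\mu_t(\operatorname{Tr}B_t-k_t\|B_t\|)$. By (5), (6) and Claim 6.4,
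$$\sum_tL\bullet B_t\ge\Big(\frac14-\frac18\Big)\sum_{t,v}\mu_tr_{t,v}^2.$$
On the other hand, (7) and Claim 6.3(b) give
$$(B_t)_{uu}+(B_t)_{vv}-2(B_t)_{uv}=(\rho_u-\rho_v)^2+2\rho_u\rho_v(1-\mathcal K_{uv})\le\big(98+11\rho_u^2s_u+11\rho_v^2s_v\big)d_{uv}^2.$$
Sum over $t$ using Claim 6.3(c), and then over the edges. This gives $\sum_tL\bullet B_t\le O(\log n)\sum w_{uv}d_{uv}^2$. Claim 6.2 completes the proof. □

## 7 Spectrally Embedding All Levels at Once

We can now prove our second main result.

**Theorem 7.1.** *There is an absolute integer constant $C$ such that every graph has a hierarchy and weights $h_m\ge0$ for which $H=\sum_{m<n}h_mK_{\Gamma_m}$ satisfies*
$$H\preceq L\qquad\text{and}\qquad\lambda_{Ck+1}(H)\ge\frac{\lambda_{k+1}(L)}{C\log n}\quad\text{whenever }Ck<n.$$

*Proof.* Let $\beta=2\cdot33^2$. Put $k_1=1$ and write $\mu_t=\lambda_{k_t+1}(L)$. Let $k_{t+1}$ be the least power of two $k<n$ with $\lambda_{k+1}(L)\ge\beta\mu_t$, and stop at $t=T$ when there is none.

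Every PSD matrix $B$ is a Gram matrix. So Theorem 6.1 says that for each such $B$, some partitions $P_t$ with $|P_t|\le224k_t$ satisfy $B\bullet\sum_t\mu_tK_{P_t}\le O(\log n)\,B\bullet L$. By the minimax theorem, there are random partitions $P_t$ of these sizes with $\sum_t\mu_t\mathbb EK_{P_t}\preceq O(\log n)L$. Apply Theorem 5.1 to each of them. We obtain partitions $\Pi_t$ with $O(k_t)$ clusters and
$$\sum_t\mu_tK_{\Pi_t}\preceq O(\log n)\,L.$$

Set $\Lambda_T=\Pi_T$. For $t=T-1,\dots,1$, let $\Lambda_t$ be the coarsening that Corollary 3.2 produces from $\Lambda_{t+1}$ and $\Pi_t$. These partitions form a chain, and $H_0=\sum_t\mu_tK_{\Lambda_t}$ satisfies
$$H_0\preceq33^2\sum_t\mu_tK_{\Pi_t}+\tfrac12H_0.$$
Hence $H=H_0/(C_0\log n)\preceq L$ for a constant $C_0$.

Given $1\le k\le n/2$, let $k'$ be the power of two in $[k,2k)$, and take the last $t$ with $k_t\le k'$. Then $\mu_t\ge\lambda_{k+1}(L)/\beta$. Moreover, $H_0\succeq\mu_tK_{\Lambda_t}$ has at most $|\Lambda_t|=O(k)$ eigenvalues below $\mu_t$. □

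**Remark 7.2 (Haar bases).** The difference $K_{\Gamma_m}-K_{\Gamma_{m+1}}$ equals $\psi_m\psi_m^T$, where $\psi_m$ is the unit Haar function of the cluster split at level $m$. Thus $H$ is diagonal in the Haar basis, with $\lambda_{m+1}(H)=h_1+\dots+h_m$. Theorem 7.1 says that every graph has a Haar basis with
$$\sum_{m=1}^{n-1}\lambda_{\lfloor m/C\rfloor+1}(L)\,\langle f,\psi_m\rangle^2\le C\log n\cdot f^TLf\qquad\text{for all }f.$$
For the eigenbasis, the corresponding statement is an identity with no losses.

Some change of index is unavoidable. The star has $\lambda_n(L)=n$. The one nontrivial cluster of $\Gamma_{n-1}$ contains a leaf, and testing $H\preceq L$ on the indicator of that leaf gives $\lambda_n(H)\le2$. The logarithm is unavoidable as well.

**Theorem 7.3.** *Let $G$ be the path on $n$ vertices, and let $H\preceq L$ be a nested union of cliques. Suppose $C\ge1$ is an integer and $\lambda_{Ck+1}(H)\ge\lambda_{k+1}(L)/A$ whenever $Ck<n$. Then $A\ge\log(n/C)/(24C^2)$.*

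*Proof.* Let $f_v=v$, so that $f^TLf<n$. A set of $j$ distinct integers has total squared deviation at least $(j^3-j)/12$. By convexity,
$$f^TK_{\Gamma_m}f\ge V_m:=(n^3/m^2-n)/12.$$
Here $V_n=0$ and $V_m-V_{m+1}\ge n^3/(24m^3)$.

The path has $\lambda_{k+1}(L)=4\sin^2(\pi k/2n)\ge4k^2/n^2$. Taking $k=\lfloor m/C\rfloor$ gives $\lambda_{m+1}(H)\ge m^2/(AC^2n^2)$ for $C\le m<n$. Summation by parts yields
$$n>f^THf\ge\sum_{m<n}\lambda_{m+1}(H)(V_m-V_{m+1})\ge\frac n{24AC^2}\sum_{m=C}^{n-1}\frac1m.\qquad\square$$

## 8 Conclusions

Nesting has a real price for spectral clique embeddings: a factor $\Theta(k)$ at level $k$, and $\Theta(\sqrt n)$ in the worst case. A constant fraction of spare clusters reduces it to a constant. With a larger constant multiple, all levels can be embedded together, and they recover the spectrum of the graph to within an optimal $O(\log n)$ factor.

Two questions remain. We have not given efficient algorithms for Theorems 4.1 and 7.1, and the recent constructive proofs of the Kadison–Singer theorem, such as [8], are a natural starting point. We also do not know whether the index $Ck$ in Theorem 7.1 can be replaced by $(1+\varepsilon)k$.

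## A Proof of Lemma 2.2

We first show that if PSD matrices $A_i$ have sum $A\preceq2I$ and traces at most $\varepsilon\le1$, then some signed sum $\Delta=\sum_i\pm A_i$ has norm $O(\varepsilon^{1/4})$. The truncation below follows Akemann and Weaver [1].

Let $P$ project onto the eigenvalues of $A$ that are at least $\sqrt\varepsilon$. On the range of $P$, the matrices $\tilde A_i=A^{\dagger/2}PA_iPA^{\dagger/2}$ sum to the identity and have traces at most $\sqrt\varepsilon$. Apply Theorem 2.1 with $R_i$ uniform on $\{2\tilde A_i\oplus0,\ 0\oplus2\tilde A_i\}$. This splits the $\tilde A_i$ into two classes, each with sum at most $(\frac12+O(\varepsilon^{1/4}))I$. The two sums add to $I$, so the corresponding signs give $\|P\Delta P\|=O(\varepsilon^{1/4})$. By Cauchy–Schwarz, $|x^T\Delta y|^2\le(x^TAx)(y^TAy)$, so $\|\Delta(I-P)\|\le\sqrt2\,\varepsilon^{1/4}$. This proves the assertion.

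Now replace each $B_i$ by $B_i\oplus(\operatorname{Tr}B_i/\tau)$, so that the last coordinate records the trace. Start with all weights equal to one. While the weighted sum is within $1/2$ of its initial value, it is at most $2I$ and has trace at most $3\tau$.

Suppose $N\ge6\tau$ weights are nonzero. At least half of the corresponding weighted terms have trace at most $6\tau/N$. Sign these terms as above, delete the more numerous sign class, and double the other. At most $3N/4$ terms remain, and the sum changes by $O((\tau/N)^{1/4})$ in norm.

Repeat until $N\le C_1\tau$. The errors are dominated by a geometric series with sum $O(C_1^{-1/4})$, which is at most $1/2$ for a large constant $C_1$. □

## B Proof of Theorem 4.3

Let $Y=L^{\dagger/2}$ and $k<n$. The semidefinite relaxation of [3, Section 4] has value $\mathsf{SDP}_k\ge\mathsf{OPT}_k$. By [3, Theorem 5.1], some random $k$-partition satisfies $\mathbb EK_\Gamma\preceq O(1/\mathsf{SDP}_k)L$.

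We can therefore compute numbers $a_k=O(1/\mathsf{OPT}_k)$, each a power of $32$, with the following property. For every $W\succeq0$, a constant-factor $k$-means algorithm run on $W^{1/2}Y$ returns a partition $\Pi$ with $\|YK_\Pi\|_W^2\le a_k\operatorname{Tr}W$.

Let $\kappa(m)$ be the least $k\le m$ minimizing $a_k$. List the values of $\kappa$ as $k_1>k_2>\cdots$, and put $\alpha_t=a_{k_t}$. Then $\alpha_t\ge32\alpha_{t-1}$. Let $Q_t$ project onto the top $k_t+1$ left singular vectors of $Y$, and set
$$W_t=\sum_{t'\ge t}2^{t-t'}\frac{Q_{t'}}{k_{t'}+1}.$$
Then $\operatorname{Tr}W_t\le2$ and $W_t\preceq2W_{t-1}$.

Start from singletons, with $Z_0=Y$. In phase $t$, compute a $k_t$-partition $\Pi_t$ for $W_t$ as above. Move every current center to the nearest mean of $\Pi_t$ in the norm $\|\cdot\|_{W_t}$, and merge clusters sent to the same mean. Call the resulting partition $\Lambda_t$ and its center matrix $Z_t$.

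By the choice of nearest means, $\|Z_t-Z_{t-1}\|_{W_t}\le\|Y(I-K_{\Pi_t})-Z_{t-1}\|_{W_t}$. So $e_t=\|Y-Z_t\|_{W_t}$ satisfies $e_t\le2\sqrt2\,e_{t-1}+\sqrt{2\alpha_t}$, with $e_0=0$. Induction gives $e_t^2\le8\alpha_t$.

The matrix $Q_tY(I-K_{\Lambda_t})$ has rank at most $k_t$. Hence $\|Q_tYK_{\Lambda_t}\|$ is at least the $(k_t+1)$st largest singular value of $Y$, which is at least $\|(I-Q_t)Y\|$. Consequently,
$$\operatorname{cost}(\Lambda_t)\le2\|Q_tYK_{\Lambda_t}\|_F^2\le2(k_t+1)e_t^2\le16(k_t+1)\alpha_t.$$
Extend this chain to a hierarchy. Level $m<n$ refines the $\Lambda_t$ with $k_t=\kappa(m)$, so its cost is at most $16(m+1)a_m=O(m/\mathsf{OPT}_m)$. □
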